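\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ngt}{neg}

\title{Continuity and Negative Weights in\\ Higher Order Unscented Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unscented transform replaces a probability distribution by finitely many weighted $\sigma$-points with the same low order moments. The classical transform, which matches the mean and covariance, can be given positive weights and depends continuously on the distribution. We ask whether both properties can be kept when more moments are matched. For distributions on a cube in $\R^d$, we prove that they can be kept if and only if $d=1$ or the degree of exactness is at most three. For the skewness we construct a transform with $O(d^2)$ $\sigma$-points, the optimal order, which has positive weights and is Lipschitz in the Wasserstein distance with a constant depending on $d$. For the kurtosis in dimension $d\ge2$, no positive transform is continuous, even if it is given the whole distribution and may use any finite number of $\sigma$-points. Finally, we find the price of restoring continuity. Fix $d\ge 2$ and a degree $k\ge4$, and consider transforms that see only the moments they match. If the negative weights have total size at most $\eps$, where those outside the cube are multiplied by the fourth power of their distance from its center, then the best possible Lipschitz constant has order $\eps^{-1/2}$ as $\eps\to0$.
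\end{abstract}

\section{Introduction}

Many methods in uncertainty quantification estimate the expectation of a black-box function $f$ of a random variable $X\in\R^d$ by a quadrature rule
\begin{equation}\label{rule}
\E[f(X)]\approx\sum_{i=1}^N w_i f(\sigma_i).
\end{equation}
The nodes $\sigma_i$, called $\sigma$-points, and the weights $w_i$ are chosen to make \eqref{rule} exact for polynomials up to some degree $k$. In filtering and parameter estimation the distribution of $X$ changes with the time, the data and the parameters, and a new rule is built each time. The object in use is therefore a map from distributions to rules, which we call a \emph{transform}. One would like its weights to be positive, so that estimated variances cannot be negative and errors in $f$ are not amplified. One would also like it to be continuous, since otherwise an objective function built from \eqref{rule} can jump where the true expectation is smooth.

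The Scaled Unscented Transform (SUT) \cite{JU} has degree $k=2$. With a suitable scale and the symmetric square root of the covariance, it has both properties. Following work of Julier on the skewness \cite{Julier}, Easley and Berry \cite{EB} introduced the Higher Order Unscented Transform (HOUT), which matches the full skewness and kurtosis tensors up to a prescribed tolerance. One of their reasons for seeking a deterministic rule is its use in gradient based parameter estimation. However, the HOUT has negative weights, and its $\sigma$-points come from extremal tensor eigenvectors, which can switch abruptly when two eigenvalues cross. It is natural to ask whether these features belong to the construction or to the problem. Can a higher order transform be both positive and continuous?

Either property alone is easy to obtain. For continuity one can fix enough nodes and solve a linear system for the weights. For positivity, Tchakaloff's theorem \cite{Tch,BT} gives every distribution a positive rule with at most $\binom{d+k}{k}$ nodes, a bound that is asymptotically sharp in high dimension \cite{DK}. Other higher order transforms treat special distributions \cite{CUT} or only the diagonal entries of the moment tensors \cite{GenUT}. The recent method of \cite{UUT} computes positive rules for general distributions, one distribution at a time, by constrained optimization.

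The closest earlier work on our question is of two kinds. In one dimension, O'Leary, Strako\v{s} and Tich\'y \cite{OST} showed that Gaussian quadrature can be very sensitive to small changes in the distribution. In convex geometry, a point of a polytope can be written continuously as an average of vertices \cite{Kalman}, while for a general compact convex set a continuous choice of representing measure may fail to exist \cite{CM,Pap}. There the choice depends on the barycenter alone. A transform may use the whole distribution, and is restricted only by having to return finitely many points. We are not aware of earlier results on the continuity of multivariate transforms of degree above two for arbitrary distributions.

We answer the question for distributions on a cube. In every dimension $d\ge2$ the dividing line falls between the skewness and the kurtosis. The reason is that fourth moments can certify that a distribution lies on a quadric. An arbitrarily small bend then forces a positive rule to integrate a rational function exactly, and different bends force different rational functions. No finite rule can be ready for all of them.

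In Section \ref{sec:background} we define transforms and the quantities used to compare them. In Section \ref{sec:kurtosis} we prove that no positive transform of degree four is continuous when $d\ge2$. In Section \ref{sec:skewness} we construct a positive Lipschitz transform of degree three with $16d^2+2d+1$ points, which completes the classification. In Section \ref{sec:price} we allow a small amount $\eps$ of negative weight in degree $k\ge4$ and dimension $d\ge2$. For transforms that see only the moments, or that use a fixed and sufficiently large number of points, we show that the optimal Lipschitz constant has order $\eps^{-1/2}$. We conclude in Section \ref{sec:conclusions}, and the longer proofs are in the appendices.

\section{Background}\label{sec:background}

We define transforms in Section \ref{sec:transforms} and our measures of stability in Section \ref{sec:stability}. In Section \ref{sec:classical} we review the two classical examples.

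\subsection{Transforms}\label{sec:transforms}

Let $Q=[-1,1]^d$, let $\mP$ be the set of Borel probability measures on $Q$, and let $\Pi_k$ be the space of polynomials of degree at most $k$. We write $p(f)=\int f\,dp$. For $X$ with distribution $p$, the mean, covariance and skewness are
\[
\mu=\E[X],\qquad C=\E[(X-\mu)^{\otimes2}],\qquad S=\E[(X-\mu)^{\otimes3}].
\]

\begin{definition}[Transform]
A \textbf{transform of degree $k$} assigns to each $p\in\mP$ a finitely supported signed measure $U_p=\sum_i w_i\delta_{\sigma_i}$ on $\R^d$, with distinct $\sigma_i$, such that $U_p(q)=p(q)$ for all $q\in\Pi_k$. It is \textbf{positive} if the weights are always nonnegative. It is \textbf{moment based} if $U_p$ depends only on the moments of $p$ up to degree $k$. Its \textbf{size} is the supremum over $p$ of the number of $\sigma$-points.
\end{definition}

The $\sigma$-points need not lie in $Q$, and the size may be infinite. By restriction, our negative results also apply to transforms defined on any larger class of distributions.

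\subsection{Continuity, Sensitivity and Negativity}\label{sec:stability}

The Wasserstein distance $W_2(p,p')$ is the least value of $(\E|X-X'|^2)^{1/2}$ over pairs of random variables with distributions $p$ and $p'$. On $\mP$ it metrizes weak convergence.

\begin{definition}[Continuity and sensitivity]
A transform is \textbf{continuous at $p$} if $W_2(p_j,p)\to0$ implies $U_{p_j}(f)\to U_p(f)$ for every continuous $f$ of compact support. Its \textbf{sensitivity} $L(U)$ is the least $L\in[0,\infty]$ such that
\[
|U_p(f)-U_{p'}(f)|\le L\,W_2(p,p')
\]
for all $p,p'\in\mP$ and all $1$-Lipschitz $f$.
\end{definition}

These notions concern only the estimate \eqref{rule}, so $\sigma$-points may merge, split or be relabeled. The true expectation satisfies the inequality with $L=1$. A positive transform of finite sensitivity is continuous.

A negative weight can be made small by moving its $\sigma$-point far away, as with the kurtosis points of the HOUT, whose weights scale as the inverse fourth power of their distance. We measure negative weight in a way that accounts for this.

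\begin{definition}[Negativity]
The \textbf{negativity} of a transform is
\[
\ngt(U)=\sup_{p\in\mP}\ \sum_{w_i<0}|w_i|\max(1,\|\sigma_i\|_\infty)^4 .
\]
\end{definition}

The condition number $\sum_i|w_i|$ of the rule is at most $1+2\ngt(U)$.

\subsection{Two Classical Transforms}\label{sec:classical}

Let $\sqrt C_i$ be the $i$th column of the symmetric square root of $C$. The points $\mu\pm\sqrt d\,\sqrt C_i$ with weights $1/(2d)$ form a positive instance of the SUT. Its sensitivity is finite, since the Araki--Yamagami inequality \cite{AY} gives $\|\sqrt C-\sqrt{C'}\|_F\le\sqrt2\,W_2(p,p')$.

For $d=1$, Gaussian quadrature gives each $p\in\mP$ a positive rule of degree $2n-1$ with at most $n$ nodes, all in $[-1,1]$.

\begin{lemma}\label{gauss}
For $d=1$, Gaussian quadrature is a continuous positive transform.
\end{lemma}

\begin{proof}
If $p_j\to p$, every weak limit point of the rules for $p_j$ has at most $n$ atoms and matches the moments of $p$ up to degree $2n-1$. There is only one such measure, because the difference of two has at most $2n$ atoms and annihilates $\Pi_{2n-1}$. By compactness the rules converge to it.
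\end{proof}

\section{An Obstruction to Matching the Kurtosis}\label{sec:kurtosis}

If a nonnegative polynomial in $\Pi_k$ vanishes on the support of $p$, then it vanishes at every $\sigma$-point of a positive rule for $p$. This is the standard tool for bounding the number of nodes from below \cite{DK}. We apply it to a family of quadrics that collapse onto a fixed distribution.

\begin{theorem}\label{rigid}
Let $d\ge2$ and let $U$ be a positive transform of degree four. Suppose that the support of $p$ lies in the interior of $Q$ and in the union of a hyperplane and a point. If $U$ is continuous at $p$, then $U_p=p$. In particular, $U$ is discontinuous at every such $p$ with infinite support.
\end{theorem}

\begin{proof}
Choose affine coordinates $(z,y)\in\R^{d-1}\times\R$ so that $p$ is supported on $H\cup\{P\}$, where $H=\{y=0\}$ and $P=(0,1)$. The mass at $P$ may be zero. The nonnegative quartic $y^2((1-y)^2+|z|^2)$ vanishes exactly on $H\cup\{P\}$, so $\nu=U_p$ is supported there as well.

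Let $\xi\in\R^{d-1}$ be small enough that $\ell(z)=1-\xi\cdot z$ lies in $[3/4,5/4]$ on the supports of $p$ and $\nu$. For small $t>0$ consider the quadratic polynomial
\[
q_t(z,y)=y(\ell(z)-y)-t(1-y),
\]
which vanishes at $P$. For $(z,0)$ in the support of $p$, the smaller root $y_t(z)$ of $q_t(z,\cdot)$ satisfies $y_t(z)/t\to1/\ell(z)$ uniformly as $t\to0$. Define $p_t$ by moving each such point to $(z,y_t(z))$ and leaving the mass at $P$ in place. Then $p_t\in\mP$ for small $t$, and $p_t\to p$. Let $\nu_t=U_{p_t}$. Since $\nu_t(q_t^2)=p_t(q_t^2)=0$, all $\sigma$-points of $\nu_t$ lie on $\{q_t=0\}$.

Set $u_t=y(1-y)^2/t$. Exactness gives
\begin{equation}\label{twomoments}
\nu_t(u_t)=p_t(u_t)\to\int_H\frac{dp}{\ell},\qquad\qquad \nu_t\big(y^2(1-y)^2\big)=O(t^2).
\end{equation}
We now compute the limit of $\nu_t(u_t)$ a second way. Let $\chi$ be a continuous function with values in $[0,1]$ and compact support in $\{\ell(z)-y>1/4\}$, equal to $1$ at the $\sigma$-points of $\nu$ in $H$. Note that $\chi(P)=0$. On $\{q_t=0\}$ we have $\chi u_t=\chi(1-y)^3/(\ell-y)$, which is continuous, compactly supported and independent of $t$. Continuity of $U$ at $p$ therefore gives
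\[
\nu_t(\chi u_t)\to\int_H\frac{d\nu}{\ell}.
\]
For the remainder, the Cauchy--Schwarz inequality gives
\[
\big|\nu_t((1-\chi)u_t)\big|^2\le t^{-2}\nu_t\big(y^2(1-y)^2\big)\cdot\nu_t\big((1-\chi)(1-y)^2\big).
\]
The first factor is bounded by \eqref{twomoments}. Using exactness for $(1-y)^2$ and continuity for $\chi(1-y)^2$, the second factor tends to $\nu((1-\chi)(1-y)^2)=0$. Comparing the two limits,
\[
\int_H\frac{d\nu}{1-\xi\cdot z}=\int_H\frac{dp}{1-\xi\cdot z}
\]
for all small $\xi$. Expanding in powers of $\xi$ shows that the restrictions of $\nu$ and $p$ to $H$ have the same moments of every order. Both are compactly supported, so they are equal. The masses at $P$ then agree because $\nu(1)=1$.
\end{proof}

\begin{remark}
The obstruction does not require a singular covariance. For example, put half of the mass uniformly on a small $(d-1)$-dimensional cube and half at a point outside its hyperplane. In Section \ref{sec:price} we will see that a quantitative form of the obstruction persists for smooth densities.
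\end{remark}

\section{A Continuous Transform Matching the Skewness}\label{sec:skewness}

The square of a quadric has degree four, so the argument above says nothing about the skewness. In this section we show that it can be matched with positive weights and finite sensitivity. As in the HOUT, we add $\sigma$-points that carry the skewness and then subtract their covariance from the part handled by the SUT. Positivity requires the added covariance to be smaller than $C$ in every direction, however close $C$ is to singular. We arrange this by using one group of points at the scale of each eigenvalue, and we replace the rank-1 decomposition by a least squares problem.

Suppose first that $C$ is positive definite. Let $A=\sqrt C$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let $A_m=\min(A,\lambda_m)$ be the matrix with the same eigenvectors and with eigenvalues $\min(\lambda_i,\lambda_m)$. Fix $4d^2$ pairs of vectors $g_r,g_r'\in\R^d$, independent of $p$, and assign $4d$ of the indices $r$ to each level $m\in\{1,\dots,d\}$. For an index $r$ at level $m$, set
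\[
\tau_r=\lambda_m,\qquad a_r=A_mg_r,\qquad b_r=A_mg_r'.
\]
The next lemma shows that these vectors detect every symmetric matrix, uniformly in $A$.

\begin{lemma}\label{frame}
For Lebesgue almost every choice of the vectors $g_r,g_r'$ there is $\kappa>0$ such that, for every positive definite $A$ and every symmetric matrix $M$,
\[
\sum_r\tau_r^{-2}(a_r^\top Mb_r)^2\ge\kappa\sum_{i,j}\min(\lambda_i,\lambda_j)^2M_{ij}^2,
\]
where the entries $M_{ij}$ are taken in an orthonormal eigenbasis of $A$.
\end{lemma}

The proof is in Appendix \ref{app:frame}. We fix one such choice for each $d$. For a family of vectors $c=(c_r)$ define the symmetric $3$-tensor
\[
\Phi c=\sum_r\tau_r^{-1}\Sym(a_r\otimes b_r\otimes c_r),
\]
where $\Sym$ averages over the six orders of the factors. Lemma \ref{frame} implies that the linear map $\Phi$ is onto, as we check in \eqref{coercive} below.

\begin{definition}[The 3-moment $\sigma$-points]\label{points}
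Let $\gamma>0$, let $c$ be the solution of $\Phi c=S$ of least Euclidean norm, and set
\[
\hat C=C-\frac1{6\gamma}\sum_r\big(a_ra_r^\top+b_rb_r^\top+c_rc_r^\top\big).
\]
The \textbf{3-moment $\sigma$-points} and their \textbf{weights} are
\[
\begin{array}{lll}
\mu+\gamma\tau_r^{-1}(s_1a_r+s_2b_r+s_3c_r), &\quad\text{weight }\ \tau_r^2/(24\gamma^3), &\quad s_i=\pm1,\ s_1s_2s_3=1,\\[1ex]
\mu\pm\sqrt{2d}\,\sqrt{\hat C}_i, &\quad\text{weight }\ 1/(4d), &\quad i=1,\dots,d,\\[1ex]
\mu, &\quad\text{weight }\ \frac12-\sum_r\tau_r^2/(6\gamma^3).
\end{array}
\]
\end{definition}

\begin{theorem}\label{skew}
For each $d$ there is $\gamma>0$ such that Definition \ref{points} extends to a positive, moment based transform of degree three on all of $\mP$. Its size is at most $16d^2+2d+1$. Its sensitivity, and the norms of its $\sigma$-points, are bounded by constants depending only on $d$.
\end{theorem}

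The proof is in Appendix \ref{app:skew}. We can now answer the question posed in the introduction.

\begin{corollary}\label{classification}
A continuous positive transform of degree $k$ on $\mP$ exists if and only if $d=1$ or $k\le3$.
\end{corollary}

\begin{proof}
Existence follows from Lemma \ref{gauss} and Theorem \ref{skew}. Theorem \ref{rigid} excludes all other cases.
\end{proof}

\begin{remark}
The order $d^2$ is optimal, even without positivity or continuity. The moments $(\mu,C,S)$ fill a set of dimension $\binom{d+3}{3}-1$. They are polynomial functions of the $N(d+1)-1$ parameters of a rule with $N$ points, so $N\ge(d+2)(d+3)/6$.
\end{remark}

\section{The Price of Continuity}\label{sec:price}

By Corollary \ref{classification}, a continuous transform that matches the kurtosis in dimension $d\ge2$ must use negative weights. We now determine how the sensitivity grows as these weights shrink. The lower bound uses a degenerate case of the quadrics in Section \ref{sec:kurtosis}, in which a single atom is lifted off a line.

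\begin{theorem}\label{lower}
Let $d\ge2$ and let $U$ be a transform of degree $k\ge4$. Suppose either that $U$ has size at most $N$, or that $U$ is moment based and $N=16(k+1)^2$. If $\ngt(U)\le\eps$ with $0<\eps\le10^{-14}N^{-6}$, then there are $p,p'\in\mP$ and a $1$-Lipschitz function $f$ such that
\[
W_2(p,p')\le3000\,N^{3/2}\sqrt\eps\qquad\text{and}\qquad U_{p'}(f)-U_p(f)\ge\frac1{160N^2}.
\]
The distributions $p,p'$ have smooth densities and covariances at least $I/10$, and $U$ need only be defined on such distributions.
\end{theorem}

\begin{proof}
Write $\nu=\nu^+-\nu^-$ for the positive and negative parts of a rule $\nu=U_p$. We use the hypotheses of exactness and small negativity only through
\begin{equation}\label{defect}
\nu^-(1)\le\eps\qquad\text{and}\qquad|\nu^+(q)-p(q)|\le\eps\quad\text{for every monomial }q\in\Pi_4 .
\end{equation}

Let $a$ range over the $N+1$ equally spaced points of $[-1,1]$, endpoints included. For each $a$ we choose a distribution $\pi_a$ on $[-1,1]$ with an atom of mass $2w$ at $a$. If $U$ has size at most $N$, let $\pi_a$ be uniform on these points, so that $w=1/(2N+2)$. If $U$ is moment based, let $2w=(k+1)^{-2}$ and
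\[
\pi_a=2w\,\delta_a+\big(1-2wK(a,z)\big)\frac{dz}{2},\qquad K(a,z)=\sum_{j=0}^k(2j+1)P_j(a)P_j(z),
\]
where the $P_j$ are the Legendre polynomials. This measure is positive because $|K|\le(k+1)^2$. By the reproducing property of $K$, it has the moments of the uniform distribution up to degree $k$. In both cases $1/(4N)\le w\le1/2$.

Call the first two coordinates $(z,y)$, and let the others be independent and uniform on $[-1,1]$. Let $p_a$ give $(z,y)$ the distribution $\frac12\pi_a\otimes\delta_0+\frac12\delta_{(0,1)}$. Its covariance is at least $I/6$. Set
\[
h=\frac1{10N},\qquad t=\frac{100\sqrt\eps}{wh}\le\frac h{100},
\]
and let $p_a'$ be obtained by moving the mass $w$ at $(a,0)$ to $((1-t)a,t)$. Then
\[
W_2(p_a,p_a')\le\sqrt{2w}\,t\le3000N^{3/2}\sqrt\eps .
\]
With $\ell=z-a(1-y)$, the polynomial $y\ell$ vanishes on the support of $p_a'$.

Next we smooth all of these distributions by replacing $X$ with $(1-s)X+sG$, where $G$ is independent of $X$ and has a smooth density supported in $Q$. We keep the same names. Smoothing does not increase $W_2$ and preserves equality of moments up to degree $k$. Take $s>0$ so small that all the covariances are at least $I/10$, and that the expectations of the four polynomials in \eqref{four} change by at most $\eps$, for every $a$.

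In both cases the rule $U_{p_a}$ does not depend on $a$. The $N+1$ strips $\{|z-a|<2h\}$ are disjoint. In the first case one of them contains no $\sigma$-point, and in the second case one of them has positive mass at most $2/N=w/4$. Fix such an $a$, and let $p=p_a$, $p'=p_a'$ and $\nu=U_{p'}$.

The absolute values of the coefficients of the four polynomials below sum to at most $9,4,4,16$. So \eqref{defect} gives
\begin{equation}\label{four}
\begin{aligned}
\nu^+(y^2\ell^2)&\le10\eps, & \nu^+\big(y^2(1-y)^2\big)&\le wt^2+5\eps\le1.01\,wt^2,\\
\nu^+\big(y(1-y)^2\big)&\ge wt(1-t)^2-5\eps\ge0.99\,wt, & \nu^+\big((1-y)^4\big)&\le\tfrac12+17\eps\le1 .
\end{aligned}
\end{equation}
Let $R=\{|z-a|\le h,\ |y|\le h\}$. Outside $R$ we have $|y|\ge h/2$ or $|\ell|\ge h/2$. Hence, by the Cauchy--Schwarz inequality,
\[
\int_{R^c}|y|(1-y)^2\,d\nu^+\le\frac2h\,\nu^+\big(y^2(1-y)^2+|y\ell|(1-y)^2\big)\le\frac2h\big(1.01\,wt^2+\sqrt{10\eps}\big)\le0.09\,wt .
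\]
Since $|1-y|\le1.1$ on $R$, it follows that
\[
0.9\,wt\le\int_R|y|(1-y)^2\,d\nu^+\le1.1\sqrt{\nu^+(R)}\sqrt{1.01\,wt^2},
\]
so $\nu^+(R)\ge0.6\,w$. Finally, let
\[
f=\min\big\{h,\ (2h-\max(|z-a|,|y|))_+\big\}.
\]
This function is $1$-Lipschitz, equals $h$ on $R$ and vanishes outside the chosen strip. Thus $U_{p'}(f)\ge h(0.6w-\eps)\ge hw/2$ and $U_p(f)\le hw/4$. The difference is at least $hw/4\ge1/(160N^2)$.
\end{proof}

For the upper bound we first select positive rules in the interior of the set of moments, where there is no obstruction. Let $\Omega=[-2,2]^d$ and $D=\dim\Pi_k=\binom{d+k}{k}$, and let $\Pi_+$ be the set of nonzero $q\in\Pi_k$ that are nonnegative on $\Omega$. Let $\Sigma$ be the set of linear functionals $m$ on $\Pi_k$ with $m(1)=1$ and $m(q)>0$ for all $q\in\Pi_+$. We give it Thompson's metric \cite{Thompson},
\[
\rho(m,m')=\sup_{q\in\Pi_+}\left|\log\frac{m(q)}{m'(q)}\right| .
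\]

\begin{lemma}\label{selection}
There is a map $V$ from $\Sigma$ to probability measures on $\Omega$ with at most $2D(D-1)$ atoms such that $V(m)$ agrees with $m$ on $\Pi_k$ and
\[
\|V(m)-V(m')\|_{TV}\le K_D\,\rho(m,m'),
\]
where $K_D$ depends only on $D$.
\end{lemma}

The proof is in Appendix \ref{app:selection}. To use the lemma, we push the moments into $\Sigma$ by adding a small fixed measure, and then subtract that measure from the rule.

\begin{theorem}\label{upper}
For all $d,k\ge1$ and $0<\eps\le1$ there is a moment based transform of degree $k$ and size at most $2D^2$, with $\sigma$-points in $\Omega$, such that
\[
\ngt(U)\le\eps\qquad\text{and}\qquad L(U)\le K_{d,k}\,\eps^{-1/2},
\]
where $K_{d,k}$ depends only on $d$ and $k$.
\end{theorem}

\begin{proof}
Choose $D$ points of $Q$ on which no nonzero polynomial in $\Pi_k$ vanishes identically, and let $\eta$ be the uniform distribution on them. Then $\eta(|q|)$ is a norm on $\Pi_k$, so $m_p=(p+\eps\eta)/(1+\eps)$ belongs to $\Sigma$. Define
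\[
U_p=(1+\eps)V(m_p)-\eps\eta .
\]
This is a moment based transform of degree $k$ with the stated size and negativity.

Let $q\in\Pi_+$. By equivalence of norms there is $b=b(d,k)$ such that $H=b\,\eta(q)$ bounds both $q$ and the operator norm of its Hessian on $\Omega$. For $x\in Q$ and $0\le t\le1$, a step of length $t$ against the gradient stays in $\Omega$, so $0\le q(x)-t|\nabla q(x)|+Ht^2/2$. Taking $t=\sqrt{q(x)/H}$, or letting $t\to0$ if $q(x)=0$, gives Glaeser's inequality \cite{Glaeser},
\[
|\nabla q(x)|\le\tfrac32\sqrt{Hq(x)} .
\]
Let $W=W_2(p,p')$. Applying Taylor's theorem and the Cauchy--Schwarz inequality to an optimal coupling, we obtain
\[
p'(q)\le p(q)+\tfrac32\sqrt{Hp(q)}\,W+\tfrac12HW^2\le\big(\sqrt{p(q)}+\sqrt H\,W\big)^2 .
\]
By symmetry, $|\sqrt{p'(q)}-\sqrt{p(q)}|\le\sqrt H\,W$. The function $u\mapsto\log(u^2+\eps\eta(q))$ has Lipschitz constant $(\eps\eta(q))^{-1/2}$, so
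\[
\rho(m_p,m_{p'})\le\sqrt{b/\eps}\;W .
\]
Since $U_p(1)=1$, we may assume that the $1$-Lipschitz function $f$ vanishes at the origin, and then $|f|\le2\sqrt d$ on $\Omega$. Lemma \ref{selection} now gives the bound on $L(U)$.
\end{proof}

Theorems \ref{lower} and \ref{upper} together determine the optimal rate.

\begin{corollary}\label{sharp}
Fix $d\ge2$ and $k\ge4$. Among moment based transforms of degree $k$ with negativity at most $\eps$, the infimum of the sensitivity is $\Theta(\eps^{-1/2})$ as $\eps\to0$. The same holds among all transforms of degree $k$, negativity at most $\eps$ and size at most $N$, for any fixed $N\ge2D^2$.
\end{corollary}

\begin{remark}
A tolerance in the moment equations, as used in \cite{EB,UUT}, has the same price as negative weight. A positive rule that matches every monomial in $\Pi_4$ to within $\eps$ satisfies \eqref{defect}, so the proof of Theorem \ref{lower} applies to it. Conversely, the positive rules $V(m_p)$ match every monomial in $\Pi_k$ to within $2\eps$ and have sensitivity $O(\eps^{-1/2})$.
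\end{remark}

\begin{remark}
If $p$ has a density, then its moment functional already lies in $\Sigma$. So $p\mapsto V(p)$ is a positive continuous transform on the distributions with densities. By Theorem \ref{lower}, for $d\ge2$ and $k\ge4$ no positive transform that is moment based or of finite size can be uniformly continuous there, as measured by $1$-Lipschitz test functions.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}

For distributions on a cube, the positivity and continuity of the SUT extend to the skewness in every dimension, and to higher moments only in dimension one. Thus no exact replacement for the HOUT can remove both its negative weights and its jumps when $d\ge2$. For moment based transforms, a small negativity $\eps$ forces a sensitivity of order $\eps^{-1/2}$, and this order can be attained.

Several questions remain. First, we have not estimated how the constants in Theorems \ref{skew} and \ref{upper} depend on $d$, and we have not tested the constructions numerically. It would be useful to know whether the skewness can be matched with a sensitivity that grows only polynomially in $d$.

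Second, the size $2D^2$ in Theorem \ref{upper} is much larger than Tchakaloff's bound $D$, and we do not know whether this is necessary. For transforms that see the whole distribution, the dependence on $N$ in Theorem \ref{lower} is also not known to be sharp.

Finally, the $\sigma$-points of Theorem \ref{skew} are bounded but may leave the cube. When $f$ is only defined on a given convex set, one would like to know which degrees admit a continuous positive transform with all of its $\sigma$-points in that set.

\appendix

\section{Proof of Lemma \ref{frame}}\label{app:frame}

\begin{proof}
We combine a compactness argument with a dimension count of the kind used for low rank matrix recovery \cite{ENP}. Let $v_1,\dots,v_d$ be the eigenbasis and set $\tilde M_{ij}=\min(\lambda_i,\lambda_j)M_{ij}$. For an index $r$ at level $m$ we have $\tau_r^{-1}a_r^\top Mb_r=g_r^\top M^{(m)}g_r'$, where
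\[
M^{(m)}=\sum_{i,j}\theta^m_{ij}\tilde M_{ij}v_iv_j^\top,\qquad
\theta^m_{ij}=\theta^m_{ji}=\min\Big(1,\frac{\lambda_i}{\lambda_m}\Big)\min\Big(1,\frac{\lambda_m}{\lambda_j}\Big)\quad(i\le j).
\]
Suppose that the inequality fails for every $\kappa>0$. Then there is a sequence of pairs $(A,M)$ with $\|\tilde M\|_F=1$ along which $g_r^\top M^{(m)}g_r'\to0$ for all $r$. Pass to a subsequence on which $\tilde M$, the vectors $v_i$ and the ratios $\lambda_{i+1}/\lambda_i$ converge, and use the same symbols for the limits.

Cut $\{1,\dots,d\}$ into intervals at the places where the limiting ratio is zero. Let $G$ be the first interval that contains the index of a nonzero row of $\tilde M$. Take $m\in G$ and $i\le j$. If $i$ comes before $G$, then $\tilde M_{ij}=0$. If $i$ comes after $G$, then $\theta^m_{ij}\to0$. If $i\in G$, then $\theta^m_{ij}$ has a positive limit that depends only on the ratios within $G$. When $j$ comes after $G$, this limit is $\min(1,\lambda_i/\lambda_m)$. Hence the limit of $M^{(m)}$ is
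\[
\sum_{i,j\in G}\theta^m_{ij}\tilde M_{ij}v_iv_j^\top+\sum_{i\in G}\min\Big(1,\frac{\lambda_i}{\lambda_m}\Big)\big(v_iy_i^\top+y_iv_i^\top\big),\qquad y_i=\sum_{j>\max G}\tilde M_{ij}v_j .
\]
By the choice of $G$, this matrix is nonzero for every $m\in G$.

The tuple $(M^{(m)})_{m\in G}$ is a semialgebraic function of the vectors $v_i,y_i$ for $i\in G$, the entries $\tilde M_{ij}$ for $i,j\in G$, and $|G|-1$ ratios. These are at most $3d|G|+|G|-1<4d|G|$ real parameters. So the tuple lies in a fixed semialgebraic set $\mathcal M_G$ of tuples of nonzero matrices, with $\dim\mathcal M_G<4d|G|$.

For each tuple in $\mathcal M_G$, consider the $4d|G|$ equations $g_r^\top M^{(m)}g_r'=0$ with level $m\in G$. They are nontrivial and involve disjoint sets of variables, so their solution set has codimension $4d|G|$. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber, and projection does not increase dimension \cite{BCR}. The union of these solution sets over $\mathcal M_G$ therefore has positive codimension. There are finitely many intervals $G$, so the inequality can fail only on a null set of choices.
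\end{proof}

\section{Proof of Theorem \ref{skew}}\label{app:skew}

\begin{proof}
We write $x\lesssim y$ if $x$ is at most $y$ times a constant depending only on $d$ and the fixed vectors $g_r,g_r'$. Coordinates are taken in an orthonormal eigenbasis of $A$. Let $\alpha_{ijl}$ and $\beta_{ijl}$ be the smallest and the middle of the three numbers $\lambda_i,\lambda_j,\lambda_l$. We also write $\beta$ for entrywise multiplication by $\beta_{ijl}$, which preserves symmetric tensors. We assume until Step 4 that $C$ is positive definite, and we repeatedly use
\begin{equation}\label{basic}
|a_r(i)|,\,|b_r(i)|\lesssim\min(\lambda_i,\tau_r),\qquad
\frac{\min(\lambda_i,\tau_r)\min(\lambda_j,\tau_r)}{\tau_r}\le\min(\lambda_i,\lambda_j,\tau_r)\le\beta_{ijl}.
\end{equation}

\medskip\noindent\emph{Step 1: The size of the least squares solution.}
For a symmetric tensor $B$, the adjoint of $\Phi$ is given by
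\[
(\Phi^*B)_r(l)=\tau_r^{-1}\sum_{i,j}B_{ijl}\,a_r(i)b_r(j).
\]
Applying Lemma \ref{frame} to each slice of $B$, and then using the symmetry of $B$, gives
\begin{equation}\label{coercive}
\|\Phi^*B\|^2\ge\kappa\sum_{i,j,l}\min(\lambda_i,\lambda_j)^2B_{ijl}^2\ge\frac\kappa3\sum_{i,j,l}\beta_{ijl}^2B_{ijl}^2 .
\end{equation}
Thus $\Phi\Phi^*\succeq\frac\kappa3\beta^2$. In particular $\Phi$ is onto, and $\Phi^+=\Phi^*(\Phi\Phi^*)^{-1}$ satisfies
\begin{equation}\label{pinv}
\|\Phi^+E\|^2=\langle E,(\Phi\Phi^*)^{-1}E\rangle\lesssim\max_{i,j,l}\,(E_{ijl}/\beta_{ijl})^2 .
\end{equation}

Define the norm $\|B\|_*=\max|B_{ijl}|\beta_{ijl}/\alpha_{ijl}$. If $\|B\|_*\le1$, then \eqref{basic} gives
\begin{equation}\label{adjoint}
|(\Phi^*B)_r(l)|\lesssim\sum_{i,j}\min(\beta_{ijl},\tau_r)\frac{\alpha_{ijl}}{\beta_{ijl}}\lesssim\min(\lambda_l,\tau_r),
\end{equation}
and consequently
\[
|(\Phi\Phi^*B)_{ijl}|\lesssim\sum_r\tau_r^{-1}\min(\lambda_i,\tau_r)\min(\lambda_j,\tau_r)\min(\lambda_l,\tau_r)\lesssim\alpha_{ijl}\beta_{ijl}.
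\]
So the operator $T=\beta^{-2}\Phi\Phi^*$ is bounded in $\|\cdot\|_*$, uniformly in $A$. It is similar to $\beta^{-1}\Phi\Phi^*\beta^{-1}\succeq\kappa/3$, so its determinant is uniformly bounded below. Cramer's rule, in the coordinates $B_{ijl}\beta_{ijl}/\alpha_{ijl}$ with $i\le j\le l$, shows that $T^{-1}$ is uniformly bounded in $\|\cdot\|_*$ as well.

In the expectation defining $S_{ijl}$, bound the factor of largest variance by $|X-\mu|\le2\sqrt d$ and apply the Cauchy--Schwarz inequality to the other two. This gives $|S_{ijl}|\lesssim\alpha_{ijl}\beta_{ijl}$, that is, $\|\beta^{-2}S\|_*\lesssim1$. From now on let $B=(\Phi\Phi^*)^{-1}S=T^{-1}\beta^{-2}S$, so that $c=\Phi^*B$. Then $\|B\|_*\lesssim1$, and by \eqref{adjoint},
\begin{equation}\label{cbound}
\|B\|_F\lesssim1,\qquad|c_r(l)|\lesssim\min(\lambda_l,\tau_r).
\end{equation}

\medskip\noindent\emph{Step 2: Positivity and exactness.}
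By \eqref{basic} and \eqref{cbound}, each $v\in\{a_r,b_r,c_r\}$ satisfies $|A^{-1}v|\lesssim1$ and $|v|\lesssim\tau_r$. The first bound says that $vv^\top$ is at most a constant multiple of $C$. Since also $\tau_r\le\sqrt d$, we can fix $\gamma$, independent of $p$, so that $\hat C\succeq C/2$ and the weight at $\mu$ is nonnegative. The second bound shows that all the $\sigma$-points lie in a fixed ball.

The weights sum to one. Over the four sign patterns with $s_1s_2s_3=1$, the averages of $s_i$ and of $s_is_j$ for $i\ne j$ vanish. So the four points with index $r$ contribute
\[
0,\qquad\frac1{6\gamma}\big(a_ra_r^\top+b_rb_r^\top+c_rc_r^\top\big),\qquad\tau_r^{-1}\Sym(a_r\otimes b_r\otimes c_r)
\]
to the first three moments about $\mu$. The remaining points contribute $0$, $\hat C$ and $0$. The totals are $0$, $C$ and $\Phi c=S$, as required.

\medskip\noindent\emph{Step 3: Derivatives along a path.}
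Let $X_t=X_0+tY$, $0\le t\le1$, be random variables in $Q$ with positive definite covariances, and let $W^2=\E|Y|^2$. We claim that the estimate \eqref{rule} changes by $\lesssim W$ along this path for every $1$-Lipschitz $f$. All the quantities below are Lipschitz in $t$, so it suffices to bound their derivatives at almost every $t$. We use the eigenbasis at that time as a fixed basis.

As in Step 1, the Cauchy--Schwarz inequality gives
\[
|\dot\mu|\le W,\qquad|\dot C_{ij}|\le(\lambda_i+\lambda_j)W,\qquad|\dot S_{ijl}|\lesssim\beta_{ijl}W .
\]
Since $A\dot A+\dot AA=\dot C$, we get $|\dot A_{ij}|\le W$, and Weyl's inequality gives $|\dot\tau_r|\lesssim W$. If $\phi$ is $1$-Lipschitz and $A,A'$ are symmetric with eigenpairs $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$, then
\[
\|\phi(A)-\phi(A')\|_F^2=\sum_{i,j}(\phi(\lambda_i)-\phi(\lambda_j'))^2(v_i\cdot v_j')^2\le\|A-A'\|_F^2 .
\]
Applying this to the truncation, and allowing for the motion of $\lambda_m$, shows that $\|\dot A_m\|_F\lesssim W$. Hence $|\dot a_r|,|\dot b_r|\lesssim W$, and
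\[
\left|\frac d{dt}\,\frac{a_r(i)b_r(j)}{\tau_r}\right|\lesssim W\,\frac{\min(\lambda_i,\tau_r)+\min(\lambda_j,\tau_r)}{\tau_r}.
\]
It follows that $\|\dot\Phi\|\lesssim W$. Together with \eqref{basic} and \eqref{cbound}, it also follows that $|(\dot\Phi c)_{ijl}|\lesssim\beta_{ijl}W$.

Differentiating $c=\Phi^*B$ shows that $\dot c-\dot\Phi^*B$ lies in the range of $\Phi^*$. Differentiating $\Phi c=S$ then gives the formula of Golub and Pereyra \cite{GP},
\[
\dot c=\Phi^+(\dot S-\dot\Phi c)+(I-\Phi^+\Phi)\dot\Phi^*B .
\]
The first term is $\lesssim W$ by \eqref{pinv}. The second is $\lesssim W$ by \eqref{cbound}, since $I-\Phi^+\Phi$ is an orthogonal projection. Thus $\|\dot c\|\lesssim W$.

The derivative of $\hat C$ is a fixed linear combination of terms $v\dot v^\top+\dot vv^\top$, where $v$ is a column of $A$ or one of $a_r,b_r,c_r$. In each term $|\dot v|\lesssim W$, and $vv^\top$ is at most a constant multiple of $\hat C$. In an eigenbasis of $\sqrt{\hat C}$, with eigenvalues $\hat\lambda_i$, the $(i,j)$ entry of this derivative is therefore $\lesssim(\hat\lambda_i+\hat\lambda_j)W$. As for $A$, we conclude that the derivative of $\sqrt{\hat C}$ is $\lesssim W$.

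Now write the estimate as $f(\mu)+\sum_iw_i(f(\sigma_i)-f(\mu))$. The SUT points have constant weights and speeds $\lesssim W$. A point with index $r$ has
\[
w_i\lesssim\tau_r^2,\qquad|\dot w_i|\lesssim\tau_rW,\qquad|\sigma_i-\mu|\lesssim1,\qquad|\dot\sigma_i|\lesssim W/\tau_r .
\]
Every term therefore has derivative $\lesssim W$, which proves the claim.

\medskip\noindent\emph{Step 4: Extension to all distributions.}
For $p\in\mP$ and $0<s<1$, let $p^s$ be the distribution of $(1-s)X+sG$, where $G$ is uniform on $Q$ and independent of $X$. Its covariance is positive definite, and its first three moments are determined by those of $p$. By Step 3, for all $1$-Lipschitz $f$,
\[
|U_{p^s}(f)-U_{p^{s'}}(f)|\lesssim|s-s'|,\qquad|U_{p^s}(f)-U_{(p')^s}(f)|\lesssim W_2(p,p').
\]
For the second bound we interpolate an optimal coupling and use the same $G$ throughout. The first bound shows that $U_{p^s}$ converges weakly as $s\to0$, and we define $U_p$ to be the limit. This agrees with Definition \ref{points} when $C$ is positive definite, since the first bound then holds with $s'=0$. The limit is a probability measure on the same ball with at most $16d^2+2d+1$ atoms. It matches the first three moments of $p$ and depends only on them. The second bound passes to the limit and gives $L(U)\lesssim1$.
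\end{proof}

\section{Proof of Lemma \ref{selection}}\label{app:selection}

\begin{proof}
Let $n=D-1$. We construct $V$ near each point, and then patch with a partition of unity in which at most $n+1$ terms are nonzero at once.

\medskip\noindent\emph{Step 1: Local selections.}
For $m_0\in\Sigma$, the formula $\|h\|_{m_0}=\sup_{q\in\Pi_+}|h(q)|/m_0(q)$ defines a norm on the $n$-dimensional space of functionals with $h(1)=0$. By the mean value theorem for the logarithm,
\begin{equation}\label{bilip}
\tfrac12\|m-m'\|_{m_0}\le\rho(m,m')\le2\|m-m'\|_{m_0}
\end{equation}
whenever $m$ and $m'$ are within $\rho$-distance $1/2$ of $m_0$.

If $\|h\|_{m_0}\le1$, then $m_0+h$ is nonnegative on $\Pi_+$. By the separation theorem, it lies in the convex hull of the evaluations at points of $\Omega$. John's theorem provides a Euclidean norm with $\|h\|_{m_0}\le|h|\le\sqrt n\,\|h\|_{m_0}$, so this convex hull contains the Euclidean unit ball about $m_0$.

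We use the quantitative Steinitz theorem of B\'ar\'any, Katchalski and Pach \cite{BKP}. It states that there is $r_n>0$ with the following property: if the convex hull of a subset of $\R^n$ contains a unit ball, then the convex hull of at most $2n$ of its points contains the concentric ball of radius $r_n$. Inscribe a regular simplex in this smaller ball, represent each vertex by a probability measure on the corresponding $2n$ points of $\Omega$, and extend affinely. The simplex contains the ball $\|m-m_0\|_{m_0}\le r$, where $r=r_n/n^{3/2}$.

On this ball we obtain an affine map $V_{m_0}$ into probability measures with at most $2n$ atoms, such that $V_{m_0}(m)$ represents $m$. Its values have total variation norm one, so it is $1/r$-Lipschitz with respect to $\|\cdot\|_{m_0}$. Set $s=\min(r/8,1/20)$. By \eqref{bilip}, $V_{m_0}$ is defined and $2/r$-Lipschitz on the $\rho$-ball of radius $4s$ about $m_0$.

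\medskip\noindent\emph{Step 2: A partition of unity.}
We use Voronoi cells with random shifts, in the spirit of the random partitions of \cite{LN}. Let $m_1,m_2,\dots$ be a maximal $s$-separated subset of $\Sigma$, and let $B_i$ be the open $\rho$-ball of radius $3s$ about $m_i$. By \eqref{bilip} and volume comparison, there are $M$ and $K$, depending only on $n$, with two properties. Each $B_i$ meets at most $M$ of the others. For $0<\delta\le s$, each $B_i$ is covered by at most $K\delta^{-n}$ sets of diameter at most $\delta$.

Set $R=2^{M+3}/s$ and fix $\delta\le s$ with $KR^{n+1}\delta<1$. Given shifts $u_i\in[0,s]$, let $g_i(m)=\rho(m,m_i)+u_i$. For a nonempty finite set $J$ of indices let
\[
Z_J=\Big\{m\in\bigcap_{i\in J}B_i\ :\ |g_i(m)-g_j(m)|\le\delta\text{ for all }i,j\in J\Big\}.
\]
We choose the shifts in order, so that each $Z_J$ is covered by at most $K(R\delta)^{|J|-1}\delta^{-n}$ sets of diameter at most $\delta$. This holds automatically when $|J|=1$.

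When $u_i$ is to be chosen, at most $2^M$ sets $J$ of earlier indices have $Z_J\cap B_i\ne\emptyset$. Take one of them and some $j\in J$. On each set in the cover of $Z_J$, the function $g_j-\rho(\cdot,m_i)$ varies by at most $2\delta$. That set can therefore meet $Z_{J\cup\{i\}}$ only if $u_i$ lies in a certain interval of length $4\delta$. If $u_i$ is uniform on $[0,s]$, Markov's inequality shows that the fraction of the cover meeting $Z_{J\cup\{i\}}$ exceeds $R\delta$ with probability at most $2^{-M-1}$. So some value of $u_i$ works for all these $J$ at once. By the choice of $\delta$, it follows that $Z_J$ is empty whenever $|J|=n+2$.

Let $g=\min_ig_i$, so that $g<2s$, and let $\phi_i=(\delta+g-g_i)_+$. Each $\phi_i$ is $2$-Lipschitz and vanishes outside $B_i$, and $\sum_i\phi_i\ge\delta$. The indices with $\phi_i(m)>0$ form a set $J$ with $m\in Z_J$, so there are at most $n+1$ of them.

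\medskip\noindent\emph{Step 3: Patching.}
Define
\[
V(m)=\frac{\sum_i\phi_i(m)V_{m_i}(m)}{\sum_i\phi_i(m)} .
\]
This is a probability measure that represents $m$ and has at most $2n(n+1)=2D(D-1)$ atoms. If $\rho(m,m')\le s$, then at most $2(n+1)$ indices contribute at $m$ or $m'$, and both points lie within $4s$ of each corresponding $m_i$. The Lipschitz bounds for $\phi_i$ and $V_{m_i}$, together with $\sum_i\phi_i\ge\delta$, then give the required inequality with a constant depending only on $n$. If $\rho(m,m')>s$, then $\|V(m)-V(m')\|_{TV}\le2\le2\rho(m,m')/s$.
\end{proof}

\end{document}
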